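# Optimal Recall from a Single Cue in Sparsely-connected Hebbian Networks with Noisy Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a cued memory can be recalled from a Hebbian network when neither the firing rule nor the number of iterations is restricted. The network has $N$ neurons, $K$ symmetric random connections per neuron ($1\ll K\ll N$), a number of memories proportional to $K$, and static Gaussian synaptic noise. For linear synapses and an informative cue, and barring ties in two scalar minimizations, we prove that the exact posterior belief of a neuron is asymptotically a *sigmoid of a Gaussian field*, with an explicit signal-to-noise ratio. Above a critical load, the crosstalk of the other memories acts as independent noise. Below it, part of the crosstalk can be removed, although none of those memories is cued. In the first regime the result also holds for clipped synapses. For $K=N^{o(1)}$ we determine exactly when Bayesian sigmoid neurons attain the optimum. With linear synapses and unbiased memories they fall short whenever their network has an attractor. With low activity, enough noise and a large enough partial cue, there is a range of loads in which the network has an attractor and is optimal among all decoders.

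## 1 Introduction

Which firing rule retrieves memories best from a given Hebbian network? This question was posed in [Meilijson and Ruppin, 1995] for rules that may depend on the neuron's whole history. Since successive fields become correlated, it was solved there under an independence assumption, motivated by sparse connectivity [Derrida *et al.*, 1987] and low activity [Tsodyks and Feigel'man, 1988]. The neuron's belief is then a sigmoid of a Gaussian field, and its best low-activity signal is a Threshold-Sigmoid. Two correlated iterations had been treated in [Meilijson and Ruppin, 1994]. Later work identified the best algorithm with any *fixed* number of iterations, for a signal hidden in independent or rotationally invariant noise [Celentano *et al.*, 2020, Montanari and Wu, 2022, Dudeja *et al.*, 2024].

The noise in an associative memory, however, consists largely of other memories. A rule that runs long enough might learn them and subtract them, as in the decimation scheme of [Camilli and Mézard, 2023]. We therefore study an *ideal observer*, who sees one cue and all the weights. For a bounded number of memories such observers are well understood [Lelarge and Miolane, 2019, Goldt *et al.*, 2023], and the theory extends to slowly growing numbers [Barbier *et al.*, 2026]. In those settings the crosstalk is a vanishing part of the noise. For a number of memories proportional to the connectivity, [Cavaliere *et al.*, 2025] used the replica method to predict the *total* information in the weights. This total is of order $NK$, while one cue changes it by $O(N)$, so its leading term does not register the cue.

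Our main result resolves this finer scale. Under the conditions stated below, the cued memory behaves as if it were stored alone, in independent Gaussian noise whose level is set by the part of the crosstalk that cannot be learned. This is an analogue for memories of the decoupling principle of multiuser detection [Guo and Verdú, 2005]. For linear synapses it gives the value of the unrestricted firing problem, and shows exactly what is lost by treating crosstalk as noise.

Section 2 presents the model and finds the ideal belief. Section 3 compares it with the belief of sigmoid neurons, and Section 4 shows how the comparison depends on the activity level. One auxiliary lemma, on networks in which many memories are cued at once, is proved in Section 5.

## 2 Recall by an Ideal Observer

### 2.1 The Model

The network stores $M=\lfloor\alpha K\rfloor$ memories $\xi^\mu\in\{0,1\}^N$, whose entries are independent with mean $p\in(0,1)$. Put $\sigma^2=p(1-p)$ and $x_{i\mu}=(\xi_i^\mu-p)/\sigma$. Let $X$ be this $N\times M$ matrix and $x_i$ its $i$th row. Each pair of neurons is connected independently with probability $K/N$, and a connected pair has the weight

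$$W_{ij}=W_{ji}=g\big(S_{ij}+\sqrt\Delta\,z_{ij}\big),\qquad S_{ij}=x_i\cdot x_j/\sqrt K. \tag{1}$$

The letter $z$ always denotes independent standard Gaussians. The synapses are *linear* if $g$ is the identity. They are *discrete* if $g$ is nondecreasing, nonconstant and takes finitely many values, as in the clipped model of [Sompolinsky, 1986]. We fix $p$, $g$ and $\alpha,\Delta>0$, and let $K\to\infty$ with $K/N\to0$. Information is measured in nats and is conditional on the graph.

The cue $c=(c_i)$ is obtained by passing each $\xi_i^1$ independently through a fixed channel $C$. It is *informative* if the two output laws of $C$ differ, and *imperfect* if they are not mutually singular. The *ideal belief* of neuron $i$ is

$$\lambda_i=P(\xi_i^1=1\mid W,c).$$

No firing rule can improve on $\lambda_i$. With linear synapses some history-dependent rule computes it, if activity is unrestricted. Let all neurons first fire 1, and let neuron $j$ map the resulting field injectively to a label $u_j\in(0,1)$. In a connected component of three or more neurons the labels are almost surely distinct. The signals $u_j^t$, $0\le t<2N$, give neuron $i$ enough moments of $\sum_jW_{ij}\delta_{u_j}$ to determine this measure. The signals $b_ju_j^t$ then transmit arbitrary real messages $b_j$, so each neuron can learn all the weights and cues of its component. This rule is not biological, but it shows that $\lambda_i$ solves the unrestricted problem.

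### 2.2 The Effective Gain

Consider one neuron with state $\xi$, normalized state $x$, cue $c$ and Gaussian field $h=rx+\sqrt r z$. Its belief is the sigmoid

$$\lambda_r(c,h)=\Big(1+\exp\Big[-\log\frac{P(\xi=1|c)}{P(\xi=0|c)}-\frac h\sigma+\frac{r(1-2p)}{2\sigma^2}\Big]\Big)^{-1}. \tag{2}$$

Let $i_C(r)=I(x;c,h)$ and $Q_C(r)=E\,[E(x|c,h)^2]$. We use the I-MMSE identity $i_C'=(1-Q_C)/2$, which holds for vector inputs as well [Guo *et al.*, 2005], and the standard formula $Q_C'=E\,[\mathrm{Var}(x|c,h)^2]$. The function

$$B_C(q)=\sup_{r\ge0}\,[\,i_C(r)-r(1-q)/2\,]$$

is convex and continuous on $[0,1]$. For $q=Q_C(r)$ the supremum is attained at $r$. Define

$$R_C(\gamma)=\min_{0\le q\le1}\Big[i_C(\gamma q)+\frac\gamma4(1-q)^2\Big]=\min_{0\le q\le1}\Big[B_C(q)+\frac\gamma4(1-q^2)\Big]. \tag{3}$$

The two minima agree. Indeed, the choice $r=\gamma q$ shows that the second bracket is at least the first. Conversely, the second bracket at $q'=Q_C(\gamma q)$ equals the first at $q$, minus $\gamma(q'-q)^2/4$. In particular, a minimizer of the first bracket satisfies $q=Q_C(\gamma q)$. The quantity $R_C(\gamma)$ is the familiar information per neuron for a *single* memory stored in Gaussian noise of variance $1/\gamma$ [Lelarge and Miolane, 2019]. We omit the subscript $C$ when there is no cue.

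Next consider one synapse. Let $A_t$ be a standard Brownian motion and $W=g(A_{\alpha+\Delta})$. For $0\le v\le\alpha$ put

$$J(v)=I(A_\alpha;W\mid A_{\alpha-v}),\qquad F(v)=2J'(v).$$

Thus $J(v)$ is the information in a weight whose Hebbian sum is known up to variance $v$. For linear synapses $J(v)=\frac12\log(1+v/\Delta)$ and $F(v)=1/(\Delta+v)$. For discrete synapses, $p_t(y)=P(W=y|A_t)$ and its derivative $p'_t(y)$ in $A_t$ are martingales. Itô's formula gives $F(\alpha-t)=E\sum_yp_t'(y)^2/p_t(y)$, which is nondecreasing in $t$ by convexity. In both cases $F$ is smooth, positive and nonincreasing, so $J$ is concave.

Let $\gamma_0=F(\alpha)$ and $w(y)=E(A_{\alpha+\Delta}|W=y)/(\alpha+\Delta)$. Gaussian integration by parts gives

$$Ew(W)=0,\qquad Ew(W)^2=\gamma_0,\qquad E\,A_\alpha w(W)=\alpha\gamma_0. \tag{4}$$

Finally, define

$$\Phi(q)=\alpha B(q)+\tfrac12J\big(\alpha(1-q^2)\big).$$

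When $\Phi$ has a unique minimizer on $[0,1]$ we call it $q_*$, and we call $\gamma_*=F(\alpha(1-q_*^2))$ the *effective gain*. For linear synapses,

$$\gamma_0=\frac1{\Delta+\alpha},\qquad \gamma_*=\frac1{\Delta+\alpha(1-q_*^2)}.$$

Bounding $J$ by its tangent shows that $q_*$ is the only minimizer of $B(q)+\gamma_*(1-q^2)/4$, so

$$R(\gamma_*)=B(q_*)+\gamma_*(1-q_*^2)/4. \tag{5}$$

For linear synapses, $q_*$ is well defined for all but countably many $\alpha$. This is because $\min\Phi$ is concave in $\alpha$, and where it is differentiable all minimizers $q$ share the value $\partial_\alpha\Phi=R(F(\alpha(1-q^2)))$, which is strictly increasing in $q$. Moreover, for $q>0$ the quantity

$$\frac{\Phi(q)-\Phi(0)}\alpha=B(q)-\frac14\int_0^{q^2}\frac{ds}{\Delta+\alpha(1-s)}$$

increases with $\alpha$. Hence there is a critical load, possibly zero, with $q_*>0$ below it and $q_*=0$ above it.

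### 2.3 The Information on a Single Memory

Our first result identifies the information on the cued memory.

**Theorem 1.**

Suppose that $\Phi$ has a unique minimizer $q_*$, and that either the synapses are linear, or they are discrete and $q_*=0$. Then for every cue channel $C$,

$$\frac1N I(\xi^1;W,c)\to R_C(\gamma_*).$$

**Proof:**

We use the following lemma, which is proved in Section 5.

**Lemma 1.1.**

Let the synapses be linear or discrete, and let $\alpha=\alpha_1+\alpha_2$. Give independent cues, through $C$, to $\lfloor\alpha_1K\rfloor$ of the memories. Then $I(X;W,\text{cues})/NK$ converges to

$$L_C(\alpha_1,\alpha_2)=\min_{q_1,q_2\in[0,1]}\Big[\alpha_1B_C(q_1)+\alpha_2B(q_2)+\tfrac12J\Big(\sum_k\alpha_k(1-q_k^2)\Big)\Big].$$

*Step 1: cueing a small fraction.* We claim that

$$\lim_{\epsilon\downarrow0}\frac{L_C(\epsilon,\alpha-\epsilon)-\Phi(q_*)}\epsilon=R_C(\gamma_*)-R(\gamma_*). \tag{6}$$

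Uniformly in $q_1,q_2$, the bracket defining $L_C(\epsilon,\alpha-\epsilon)$ equals

$$\Phi(q_2)+\epsilon\Big[B_C(q_1)-B(q_2)+\tfrac14F\big(\alpha(1-q_2^2)\big)(q_2^2-q_1^2)\Big]+o(\epsilon).$$

Taking $q_2=q_*$ and using (5) gives the upper bound in (6). For the lower bound, note that $\Phi(q_2)\ge\Phi(q_*)$ and that the minimizing $q_2$ tends to $q_*$.

*Step 2: two upper bounds.* Give cues $c^1,\dots,c^k$ to $k=\lfloor\epsilon K\rfloor$ memories. The cues are independent of each other, and given $X$ they are independent of $W$. Hence

$$k\,I(c;W)\le I(c^{1..k};W)=I(X;W)+kNi_C(0)-I(X;W,c^{1..k}).$$

Let $N\to\infty$ and then $\epsilon\to0$. By Lemma 1.1 and (6),

$$\limsup I(c;W)/N\le i_C(0)+R(\gamma_*)-R_C(\gamma_*). \tag{7}$$

Let $H$ be the entropy of one $\xi_i^\mu$. Since the memories are independent,

$$k\,I(\xi^1;W,c)\le I(\xi^{1..k};W,c^{1..k})=I(X;W,c^{1..k})-I(X;W,\xi^{1..k})+kNH.$$

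Apply (6) to $C$ and to the noiseless cue, for which $R_C=H$. This gives

$$\limsup I(\xi^1;W,c)/N\le R_C(\gamma_*). \tag{8}$$

Now $I(\xi^1;W,c)=Ni_C(0)+I(\xi^1;W)-I(c;W)$. By (7), the matching lower bound follows, for all cues at once, from

$$\liminf I(\xi^1;W)/N\ge R(\gamma_*). \tag{9}$$

The advantage of (9) is that it involves no cue, so the first memory is exchangeable with the others.

*Step 3: linear synapses.* Let $\mathcal I(m)$ be the value of $I(X;W)$ when $m$ memories are stored. A known memory can be subtracted from the weights, so $\mathcal I(m)-\mathcal I(m-1)$ is the information on one memory among $m$. This is nonincreasing in $m$, because the observer can add an independent memory to the weights. Therefore

$$I(\xi^1;W)\ge[\mathcal I(M+k)-\mathcal I(M)]/k.$$

Let $q_\epsilon$ minimize $\Phi$ at load $\alpha+\epsilon$, so that $q_\epsilon\to q_*$. By Lemma 1.1,

$$\liminf\frac{I(\xi^1;W)}N\ge\frac{\Phi_{\alpha+\epsilon}(q_\epsilon)-\Phi_\alpha(q_\epsilon)}\epsilon.$$

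As $\epsilon\to0$ the right side tends to (5), which proves (9).

*Step 4: discrete synapses.* Subtraction is now impossible. Since $q_*=0$ and $B(0)=0$, we have $R(\gamma_*)=\gamma_0/4$. Order the synapses $e=\{i,j\}$. By Lemma 1.1 and the central limit theorem,

$$\sum_eI(W_e;W_{<e})=\sum_eI(S_e;W_e)-I(X;W)=o(NK).$$

By Pinsker's inequality, the law of $W_e$ given $W_{<e}$ is thus close to its marginal law, on average over $e$. Put

$$\tilde w_e=w(W_e)-E[w(W_e)|W_{<e}],\qquad T_e=x_{i1}x_{j1}\tilde w_e/\sqrt K.$$

Let $E_0$ refer to the law under which $\xi^1$ and $W_e$ are made conditionally independent given $W_{<e}$. Then $E_0T_e=0$, and the variational formula for relative entropy gives

$$I(\xi^1;W_e|W_{<e})\ge ET_e-E_0e^{T_e}+1=ET_e-\tfrac12E_0T_e^2+O(K^{-3/2}).$$

By exchangeability of the memories, $ET_e=E(S_e\tilde w_e)/M$ exactly. By (4), both $K\,ET_e$ and $K\,E_0T_e^2$ tend to $\gamma_0$ on average over $e$. Summing over the $(1+o(1))NK/2$ synapses gives $I(\xi^1;W)\ge N\gamma_0/4-o(N)$, which is (9). □

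### 2.4 The Ideal Belief is a Sigmoid of a Gaussian Field

Since Theorem 1 holds for every cue, varying the cue reveals the whole distribution of beliefs. This gives our main result.

**Theorem 2.**

Assume the hypotheses of Theorem 1. Let the cue be informative, and suppose that the first bracket in (3) has a unique minimizer $\hat q$ at $\gamma=\gamma_*$. Then $(\xi_i^1,\lambda_i)$ converges in distribution to $(\xi,\lambda_{\hat r}(c,h))$, where

$$h=\hat rx+\sqrt{\hat r}\,z,\qquad \hat r=\gamma_*\hat q.$$

**Proof:**

We may assume that the cue is imperfect. Let $\lambda_i^\circ=P(\xi_i^1=1\mid W,(c_j)_{j\ne i})$. Given $\xi_i^1$, this is independent of $c_i$, and the law of a posterior belief determines its joint law with the state. So it suffices to show that $\lambda_i^\circ$ converges in distribution to $P(\xi=1|h)$.

Let $V$ be the binary channel with $P(V=1|\xi)=\frac13+b\xi$. For small $b$ it can be simulated from $C$, because $C$ is informative. Let $\psi(\lambda)$ be the information that $V$ conveys on a Bernoulli($\lambda$) input. This function is concave, so $E\psi(\lambda_i^\circ)$ can only decrease when the cue is improved. Put $\Psi(r)=I(x;V\mid rx+\sqrt rz)$.

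Consider cues $C_s$, $0\le s\le\theta$, of the following form. With probability $s$ a neuron is shown $V$, with probability $\theta-s$ it is shown a blank, and otherwise it is shown some fixed channel. The type is visible to the observer. Differentiating neuron by neuron,

$$\frac d{ds}I(\xi^1;W,c)=N\,E\psi(\lambda_i^\circ), \tag{10}$$

where both sides refer to the cue $C_s$. Also $i_{C_\theta}-i_{C_0}=\theta\Psi$. By Theorem 1, the average of $E\psi(\lambda_i^\circ)$ over $s$ converges to $[R_{C_\theta}(\gamma_*)-R_{C_0}(\gamma_*)]/\theta$. By (3), this lies between the values of $\Psi(\gamma_*q)$ at the minimizers for $C_\theta$ and for $C_0$.

We use two such families. In the first the fixed channel is $C$, so every $C_s$ can be simulated from $C$. For the second, let $1-\kappa<1$ be the total variation distance between the output laws of $C$. Then $C$ can be simulated from the channel that shows a blank with probability $\kappa$ and shows $\xi$ otherwise. Let $C_0$ use this channel with probability $\theta/\kappa$ and use $C$ otherwise. Now $C$ can be simulated from every $C_s$.

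For the original cue, $E\psi(\lambda_i^\circ)$ lies between the averages for the two families. As $\theta\to0$, all the minimizers tend to $\hat q$. Hence $E\psi(\lambda_i^\circ)\to\Psi(\hat r)$ for all small $b$.

Up to a term affine in $\lambda$, $\psi(\lambda)$ is the binary entropy of $\frac13+b\lambda$. No derivative of order two or more of the binary entropy vanishes at $\frac13$. Expanding in $b$, every limit law of $\lambda_i^\circ$ has the same moments of these orders as $P(\xi=1|h)$. Both laws have mean $p$ and live on $[0,1]$, so they agree. □

The least mean square error in estimating $x_{i1}$ thus tends to $1-\hat q$. The largest expected fraction of correct neurons tends to $E\max(\lambda_{\hat r},1-\lambda_{\hat r})$. As the cue fades, the minimizers tend to $q_*$, so for linear synapses $q_*$ measures how much of a memory a very faint cue retrieves.

Theorem 3 of [Meilijson and Ruppin, 1995] shows that the best nonnegative signal of restricted activity is proportional to $\max(\lambda_i-b,0)$, for a threshold $b$. Under the hypotheses of Theorem 2, the best such output of *any* decoder is therefore distributed in the limit as a Threshold-Sigmoid of a Gaussian field.

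## 3 Recall by Sigmoid Neurons

We now turn to the network that treats all crosstalk as noise. Put $r_0=0$ and $r_{t+1}=\gamma_0Q_C(r_t)$. Starting from zero fields, the *sigmoid network* iterates

$$a_{j\to i}(t)=\frac{\lambda_{r_t}(c_j,h_{j\to i}(t))-p}\sigma,\qquad h_i(t+1)=\frac1{\sqrt K}\sum_jw(W_{ij})\,a_{j\to i}(t).$$

Here $j$ runs over the neighbors of $i$. As in belief propagation, $h_{j\to i}$ is the field $h_j$ without the term that came from $i$. We call the network *optimal* if its mean square error tends to that of the ideal observer, as $N\to\infty$ and then $t\to\infty$.

Here and in Section 5 we use the combinatorial central limit theorem [Bolthausen, 1984]. Let $a,b\in\mathbb R^m$ have bounded entries and let $\pi$ be a uniform permutation. Then $m^{-1/2}\sum_\mu a_\mu b_{\pi(\mu)}$ has mean $\sqrt m\,\bar a\bar b$ and variance $s^2=\frac m{m-1}\mathrm{var}(a)\mathrm{var}(b)$. Its Kolmogorov distance from the Gaussian with these moments is $O(s^{-3}m^{-1/2})$.

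**Theorem 3.**

Assume the hypotheses of Theorem 2, with an imperfect cue and $K=N^{o(1)}$. The sigmoid network is optimal if and only if $q_*=0$ and $\hat q$ is the smallest solution of $q=Q_C(\gamma_0q)$. In that case its beliefs have the same limit law, jointly with the true state, as the ideal ones.

**Proof:**

A neighborhood of fixed depth agrees with a Poisson($K$) branching tree with probability tending to one. On this tree we show by induction that the law of $h_i(t)$ given $x_i$ approaches $\mathcal N(r_tx_{i1},r_t)$ in probability.

Given $x_i$, the terms of $h_i(t+1)$ are independent and identically distributed. Let $\bar a(x_j)=E(a_{j\to i}(t)|x_j)$. By induction, $\bar a$ approaches in $L^2$ a function of $x_{j1}$ alone, which has mean zero and covariance $Q_C(r_t)$ with $x_{j1}$.

Let $f(s)=Ew(g(s+\sqrt\Delta z))$, and let $S^0$ be $S_{ij}$ without the first memory. Since $f''$ is bounded,

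$$\sqrt K\,E[w(W_{ij})a_{j\to i}|x_i]=\sqrt K\,E[f(S^0)\bar a\,|x_i]+x_{i1}E[f'(S^0)x_{j1}\bar a\,|x_i]+o(1). \tag{11}$$

By (4), $Ef(A_\alpha)=0$ and $Ef'(A_\alpha)=\gamma_0$. So the second term of (11) approaches $r_{t+1}x_{i1}$.

For the first term, let $n_j$ count the other memories in which $j$ is active. By symmetry, $\bar a$ depends only on $x_{j1}$ and $n_j$, and $E(\bar a|n_j)\to0$ in $L^2$. Given $x_i$ and $n_j$, the variable $S^0$ is a permutation sum. Its mean and variance differ from $0$ and $\alpha$ by $O(K^{-1/2})$ in $L^2$. The function $f$ is either linear, or bounded and monotone, so the combinatorial central limit theorem gives $E[f(S^0)|x_i,n_j]=O(K^{-1/2})$ in $L^2$. By Cauchy-Schwarz, the first term tends to zero.

The conditional second moment of $w(W_{ij})a_{j\to i}$ likewise tends to $\gamma_0Q_C(r_t)=r_{t+1}$, and its fourth moment is bounded. The central limit theorem completes the induction.

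The network's error therefore tends to $1-Q_C(r_\infty)$, where $r_\infty$ is the smallest solution of $r=\gamma_0Q_C(r)$. The ideal error is $1-Q_C(\hat r)$, where $\hat r=\gamma_*Q_C(\hat r)$. For an informative imperfect cue, $Q_C$ is positive and strictly increasing. If $q_*=0$, then $\gamma_*=\gamma_0$ and the claim follows. If $q_*>0$, the synapses are linear and $\gamma_*>\gamma_0$. Then $\gamma_0Q_C(\hat r)<\hat r$, so $r_\infty<\hat r$. □

## 4 The Dependence of Optimality on Activity

We say that the sigmoid network *has an attractor* if its recursion can sustain a memory without a cue, that is, if $q=Q(\gamma_0q)$ has a positive solution. This requires a small load, while optimality requires a large one. Whether both can hold depends on the activity level.

**Theorem 4.**

Let the synapses be linear.

(a) If $p=\frac12$ and the network has an attractor, then $0$ does not minimize $\Phi$. Hence the network is not optimal in any such case covered by Theorem 3.

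(b) Fix the relative noise $\rho=\Delta/\alpha$ and the stored information per synapse $\beta=2\alpha H$. Put $J_0=\frac12\log(1+1/\rho)$ and $F_0=1/(1+\rho)$.

- If $\beta<J_0$, all minimizers of $\Phi$ tend to 1 as $p\to0$.
- If $J_0<\beta<F_0$, let the cue reveal each neuron's state with a fixed probability $\phi\in(\beta/F_0,1)$. Then for all small enough $p$, and $K=N^{o(1)}$, the network has an attractor and is optimal.

The range $J_0<\beta<F_0$ is nonempty when $(1+\rho)\log(1+1/\rho)<2$, that is, for $\rho$ above about $0.255$.

**Proof:**

(a) For $x=\pm1$ we have $Q'(0)=1$ and $Q'(r)<1$ for $r>0$. An attractor therefore requires $\gamma_0>1$. As $r\to0$, $B(Q(r))=\frac12\int_0^r[Q(r)-Q(s)]\,ds\sim r^2/4$. Hence $\Phi(q)-\Phi(0)=\alpha(1-\gamma_0)q^2/4+o(q^2)$, which is negative for small $q$.

(b) Fix $\eta>0$ and let $r\ge2(1+\eta)H$. The two conditional means of the field are then at least $\sqrt{2(1+\eta)\log(1/p)}$ standard deviations apart. A threshold placed $\sqrt{(2+\eta)\log(1/p)}$ deviations above the lower mean errs with probability $O(p^{1+d})$, for some $d=d(\eta)>0$. This and Fano's inequality give

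$$1-Q(r)=O(p^d),\qquad i(r)=(1-o(1))H. \tag{12}$$

Since $\eta$ is arbitrary, $B(q)\ge(q-o(1))H$ uniformly in $q$.

For small $q$ we need more. Let $f_0,f_1$ be the conditional densities of the field at ratio $s\le H/2$. Then

$$Q(s)=\sigma^2\int\frac{(f_1-f_0)^2}{pf_1+(1-p)f_0}\le p\,(e^{s/\sigma^2}-1)=O(\sqrt p)\,\frac sH.$$

For $q\le\frac14$, the choice $r=2Hq$ now gives $B(q)\ge(1-O(\sqrt p))Hq^2$. Thus $B(q)\ge(1-o(1))Hq^2$ on all of $[0,1]$. By concavity of $J$,

$$2\Phi(q)\ge(1-o(1))\beta q^2+J_0(1-q^2),$$

while $2\Phi(0)=J_0$ and $2\Phi(1)=\beta$. So the minimizers tend to 1 if $\beta<J_0$, and $q_*=0$ for small $p$ if $\beta>J_0$.

In the second case, $\gamma_0\phi=2H\phi F_0/\beta$, so (12) holds for all $r\ge\gamma_0\phi$. Then $Q(\gamma_0\phi)>\phi$, and there is an attractor. With the cue, $Q_C=\phi+(1-\phi)Q$, so every solution of $q=Q_C(\gamma_0q)$ lies in $[\phi,1]$. On this interval,

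$$\gamma_0Q_C'(\gamma_0q)\le\gamma_0\,\frac{1-Q(\gamma_0q)}{4\sigma^2}=O\big(p^d\log(1/p)\big)<1.$$

The solution is therefore unique, and Theorem 3 applies. □

## 5 The Distribution of the Residual Crosstalk

It remains to prove Lemma 1.1. Its case without cues corresponds to the prediction of [Cavaliere *et al.*, 2025]. We show that the observer's uncertainty about a new Hebbian sum is Gaussian, and then add the synapses one at a time.

### 5.1 Auxiliary Observations

It suffices to treat discrete synapses. Indeed, quantizing linear weights by a step function $g$ loses at most $I(S_e;W_e|g(W_e))\le J_{\rm lin}(\alpha)-J_g(\alpha)+o(1)$ per synapse. The same difference bounds $J_{\rm lin}(v)-J_g(v)$ for every $v$, and it vanishes as the steps are refined.

We also replace the graph by $\lfloor NK/2\rfloor$ independent uniform ordered pairs $(i_e,j_e)$ of distinct neurons. The two graphs can be coupled to differ in $o(NK)$ synapses on average, and each synapse carries bounded information.

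Call the cued memories class 1 and the others class 2, dropping class 1 if $\alpha_1=0$. Let the data $\mathcal D$ consist of:

- the first $n$ synapses, with their endpoints;
- the cues;
- a *probe* $\sqrt{r_k}\,x_{i\mu}+z_{i\mu}$ of every entry of class $k$;
- the last $\ell\le\sqrt{NK}$ rows of $X$.

Put $m=E(X|\mathcal D)$, and let $q_k$ be the average of $Em_{i\mu}^2$ over class $k$. Write $v(q)=\sum_k\alpha_k(1-q_k^2)$ and $\mathcal E(r)=E\|X-m\|^2/NK$, where $\|\cdot\|$ is the Frobenius norm.

We shall use the standard bound $E\|A\|_{op}^2=O(d_1+d_2)$ for a $d_1\times d_2$ matrix with independent, bounded, centered entries. By Jensen's inequality it also holds for fixed submatrices of $m$.

**Lemma 1.2.**

If $I(X;T|\mathcal D)\le\eta NK$, then for every $\delta>0$,

$$E\|E(X|\mathcal D,T)-m\|^2/NK\le\mathcal E(r)-\mathcal E(r+\delta)+2\eta/\delta.$$

**Proof:**

Let $G$ be a further probe of all entries, of strength $\delta$. By the I-MMSE identity and the chain rule,

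$$\tfrac\delta2NK\,\mathcal E(r+\delta)\le I(X;G|\mathcal D)\le\eta NK+I(X;G|\mathcal D,T)\le\eta NK+\tfrac\delta2E\|X-E(X|\mathcal D,T)\|^2.$$

The claim follows by Pythagoras. □

The next lemma makes the system independent of any statistic of small entropy, by changing it only slightly. It uses the sequential coupling of [Marton, 1986].

**Lemma 1.3.**

For every sequence $\epsilon_N\to0$ there is a sequence $\eta_N\to0$, not depending on $n,r,\ell$, with the following property. If a discrete random variable $\Gamma$ has entropy at most $\epsilon_NNK$, there is a copy $(X',\mathcal D')$ of $(X,\mathcal D)$, independent of $\Gamma$, such that

$$E\|X-X'\|^2\le\eta_NNK,\qquad I(X;\mathcal D'|\mathcal D)\le\eta_NNK.$$

**Proof:**

The system is a function of $d=NM+n$ independent coordinates $\omega_b$, with laws $P_b$. A coordinate is either an entry of $X$ with its cue and probe, or a triple $(i_e,j_e,z_e)$. Let $f_b$ be the density, relative to $P_b$, of $\omega_b$ given $(\Gamma,\omega_{<b})$. Put $\tau_b=\int(1-f_b)_+dP_b$ and $\tau=d^{-1}\sum_bE\tau_b$. By the chain rule and Pinsker's inequality, $\tau^2\le I(\omega;\Gamma)/2d=O(\epsilon_N)$.

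Given $(\omega,\Gamma)$, replace each $\omega_b$ independently, with probability $\pi_b=(1-1/f_b(\omega_b))_+$, by a draw from the density $(1-f_b)_+/\tau_b$. Call the result $\omega'$. Given $(\Gamma,\omega_{<b},\omega'_{<b})$, the variable $\omega_b'$ has law $P_b$, and a replacement has probability $\tau_b$. So $\omega'$ is a copy of $\omega$ independent of $\Gamma$, and $E\|X-X'\|^2=O(\tau NK)$.

Let $T_1$ record the replaced coordinates and their new values. Compare its conditional law with the law that replaces each coordinate with probability $\tau$, by a draw from $P_b$. The replacement density is at most $1/\tau_b$, so

$$I(\omega;T_1)\le\sum_bE\Big[(1-\pi_b)\log\frac1{1-\tau}+\pi_b\log\frac1{\tau\tau_b}\Big]=O\big(d\,\tau\log(1/\tau)\big).$$

Next we count the changed weights. For a synapse $e=(i,j)$ whose triple was kept,

$$\sqrt K\,(S_e-S_e')=(x_i-x_i')\cdot x_j+x_i'\cdot(x_j-x_j').$$

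Discard the repeated pairs, whose expected number is $O(K^2)=o(NK)$. Let $A_i$ have as its rows the $d_i$ vectors $x_{j_e}$ with $i_e=i$. Then $E\,d_i\|A_i\|_{op}^2=O(K^2)$, and by Cauchy-Schwarz,

$$E\sum_e|(x_{i_e}-x'_{i_e})\cdot x_{j_e}|\le E\sum_i\sqrt{d_i}\,\|A_i\|_{op}\|x_i-x_i'\|=O(\sqrt\tau\,NK^{3/2}).$$

The other term is bounded in the same way in the primed system. For any $\zeta>0$, the variable $S_e+\sqrt\Delta z_e$ lies within $\zeta$ of a jump of $g$ with probability $O(\zeta)$. Taking $\zeta=\tau^{1/4}$ shows that $o(NK)$ weights change on average.

The list $T_2$ of changed weights and their new values therefore has entropy $o(NK)$. Since $\mathcal D'$ is a function of $(\mathcal D,T_1,T_2)$, we get $I(X;\mathcal D'|\mathcal D)\le I(\omega;T_1)+H(T_2)=o(NK)$. All the bounds are uniform in $n,r,\ell$. □

### 5.2 The Residual Crosstalk is Gaussian

Put $\zeta_N=K/N+1/K$, and take $\eta_N\ge2/K$ from Lemma 1.3 with $\epsilon_N=\sqrt{\zeta_N}$. Call a sequence of parameters $(n,r,\ell)$ *regular* if

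$$I(x_1;x_2|\mathcal D)\to0,\qquad \mathcal E(r)-\mathcal E(r+\sqrt{\eta_N})\to0. \tag{13}$$

**Lemma 1.4.**

Along a regular sequence, one more synapse adds the information $J(v(q))+o(1)$.

**Proof:**

We may assume that the $q_k$ converge. Let $X^{(1)},X^{(2)}$ be independent samples from the posterior given $\mathcal D$, and put $U^{(a)}=X^{(a)}-m$, with rows $u_j^{(a)}$. Write $\langle\cdot,\cdot\rangle_k$ for the average of the entrywise product over class $k$.

Let $\Gamma$ list the following, rounded to precision $\zeta_N$: the first $\lceil K\rceil$ rows of $U^{(1)}$ and $U^{(2)}$, and all the numbers $\langle m_i,m_i\rangle_k$ and $\langle x_i-m_i,x_i-m_i\rangle_k$. Its entropy is $O(NK\zeta_N\log(1/\zeta_N))$, so Lemma 1.3 applies.

Let $m'=E(X'|\mathcal D')$ and $\tilde m=E(X|\mathcal D,\mathcal D')$. Lemma 1.2 and (13) give $E\|\tilde m-m\|^2=o(NK)$. Since $X'$ is close to $X$, we also have $E\|X-m'\|^2\le E\|X-m\|^2+o(NK)$. By Pythagoras $E\|m'-\tilde m\|^2=o(NK)$, and hence

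$$E\|X-X'\|^2+E\|m-m'\|^2=o(NK). \tag{14}$$

*Norms of rows.* By (14), on average over $i$, the number $\langle m_i,m_i\rangle_k$ is close to its primed version. The former is nearly a function of $\Gamma$, and the latter is independent of $\Gamma$. Both are therefore close to their common mean. The same holds for $x_i-m_i$. The unrevealed rows are exchangeable, so in probability

$$\langle m_1,m_1\rangle_k\to q_k,\qquad\langle u_1^{(a)},u_1^{(a)}\rangle_k\to1-q_k,\qquad\langle u_1^{(1)},u_1^{(2)}\rangle_k\to0. \tag{15}$$

For the last limit, let $T$ consist of $X^{(2)}$ and the signs of all $\langle x_i-m_i,u_i^{(2)}\rangle_k$. Then $I(X;T|\mathcal D)\le2N$. Conditioning on $(\mathcal D,T)$ and applying Lemma 1.2 gives $\sum_iE|\langle x_i-m_i,u_i^{(2)}\rangle_k|=o(N)$. Finally, $(X-m,U^{(2)})$ has the same law as $(U^{(1)},U^{(2)})$.

*Products of rows.* Let $U$ consist of the first $\lceil K\rceil$ rows of either $U^{(1)}$ or $U^{(1)}-U^{(2)}$, and let $\hat U$ be its rounded version, read from $\Gamma$. Let $Y$ be either $X$ or $m$, and let $Y'$ be its primed version. By (14),

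$$E\|UY^T-\hat UY'^T\|\le E\|U\|_{op}\|Y-Y'\|+E\|U-\hat U\|\,\|Y'\|_{op}=o(K\sqrt N).$$

For a typical entry, then, $u_j\cdot y_i-\hat u_j\cdot y_i'=o(\sqrt K)$.

Now $y_i'$ is independent of $\hat u_j$, and its law is invariant under permutations of the memories within each class. So the combinatorial central limit theorem applies in each class. The means vanish in the limit, because the class averages of $y_i'$ are $O(K^{-1/2})$ and those of $\hat u_j$ are $o(1)$, in probability. By (15) and exchangeability,

$$u_1\cdot y_2/\sqrt K\ \Rightarrow\ \mathcal N\Big(0,\ \sum_k\alpha_k\lim\langle u_1,u_1\rangle_k\langle y_2,y_2\rangle_k\Big). \tag{16}$$

*The posterior law of $S_{12}$.* For real $\theta$ put

$$\chi_1=E\big[e^{\mathrm i\theta u_1^{(1)}\cdot x_2/\sqrt K}\,\big|\,\mathcal D,X\big],\qquad\chi_2=E\big[e^{\mathrm i\theta u_2^{(1)}\cdot m_1/\sqrt K}\,\big|\,\mathcal D\big].$$

Applying (16) to $U^{(1)}$ gives the limits of $E\chi_a$. Applying it to $U^{(1)}-U^{(2)}$ gives those of $E|\chi_a|^2$. Together they show that $\chi_a\to e^{-\theta^2v_a/2}$ in $L^2$, where

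$$v_1=\sum_k\alpha_k(1-q_k),\qquad v_2=\sum_k\alpha_kq_k(1-q_k).$$

Note that $v_1+v_2=v(q)$. By (13) and Pinsker's inequality, we may replace $x_1$ by $x_1^{(1)}=m_1+u_1^{(1)}$ in the posterior law of $S_{12}$. Writing $\bar S=m_1\cdot m_2/\sqrt K$, we obtain, with errors that vanish in $L^1$,

$$E[e^{\mathrm i\theta S_{12}}|\mathcal D]=E[e^{\mathrm i\theta m_1\cdot x_2/\sqrt K}\chi_1|\mathcal D]+o(1)=e^{-\theta^2v_1/2}e^{\mathrm i\theta\bar S}\chi_2+o(1)=e^{\mathrm i\theta\bar S-\theta^2v(q)/2}+o(1).$$

Thus, given $\mathcal D$, the sum $S_{12}$ is asymptotically $\mathcal N(\bar S,v(q))$. Since $S_{12}\Rightarrow\mathcal N(0,\alpha)$, taking expectations shows that $\bar S\Rightarrow\mathcal N(0,\alpha-v(q))$.

A new synapse avoids the revealed rows with probability $1-o(1)$. The information it adds is then $H(W_{12}|\mathcal D)-H(W_{12}|S_{12})$. The functions $P(W_{12}=y|S_{12}=s)$ are bounded and Lipschitz, so this tends to $J(v(q))$. □

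### 5.3 Adding the Synapses

**Proof of Lemma 1.1:**

We follow the adaptive interpolation method [Barbier and Macris, 2019, Barbier *et al.*, 2019]. Let $I(t,r)=I(X;\mathcal D)/NK$ for $n=tNK$ and $0\le t\le\frac12$. Interpolate it, and the $q_k$, linearly in $t$. Ignoring the rounding of the class sizes, the I-MMSE identity gives $\partial_{r_k}I=\alpha_k(1-q_k)/2$. Let $\Omega=[0,\frac12]\times[0,F(0)+1]^2$.

We first choose $\ell$, by the pinning argument of [Montanari, 2008]. By exchangeability, $I(x_1;x_2|\mathcal D)$ is the information on $x_1$ gained by revealing one more row. Its sum over $\ell$ is therefore at most $M\log2$. So for some $\ell\le\sqrt{NK}$, its integral over $\Omega$ is $O(\sqrt{K/N})$. The second quantity in (13) is nonnegative and has integral $O(\sqrt{\eta_N})$.

Both quantities are thus uniformly small outside a set of vanishing measure. Also, $q_k$ is monotone in $n$, so interpolation changes it by $o(1)$ in $L^1$. By Lemma 1.4,

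$$e(t,r):=\partial_tI-J(v(q))\to0\quad\text{in }L^1(\Omega). \tag{17}$$

For $b\in\mathbb R^2$ define

$$G(b,q)=J(v(q))-\tfrac12\sum_k\alpha_kb_k(1-q_k),\qquad G(b)=\max_{q\in[0,1]^2}G(b,q).$$

Then $G(b)$ is convex. Also, $G(b,q)$ is concave in $q$, and a given $q$ is a maximizer when $b=b(q):=2F(v(q))\,q$. Write $i_k,Q_k,B_k$ for the scalar functions of class $k$.

Consider a path with $r'(t)=-b(t)$ that ends at a point $r(\frac12)\in(0,\delta)^2$, where $\delta<1$. Let $\bar b$ be the time average of $b(t)$. The final probes and the revealed rows add only $O(\delta)+o(1)$ to $I$. At $t=0$ the entries of $X$ are observed independently. Integrating along the path therefore gives

$$\frac{I(X;W,\text{cues})}{NK}=\sum_k\alpha_ki_k(\bar b_k/2)+\int_0^{1/2}\big[G(b(t),q(t,r(t)))+e(t,r(t))\big]dt+O(\delta)+o(1). \tag{18}$$

For the upper bound, fix $\bar q$ and take $b(t)\equiv b(\bar q)$. Then $G(b,q)\le G(b,\bar q)$, so the main terms of (18) are at most $\sum_k\alpha_kB_k(\bar q_k)+\frac12J(v(\bar q))$.

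For the lower bound, solve $r'=-b(q(t,r))$ backwards from $t=\frac12$. The vector field is bounded and smooth in $r$, and the path stays in $\Omega$. Now $G(b(t),q)=G(b(t))$, whose integral is at least $\frac12G(\bar b)$ by Jensen's inequality. Use $G(\bar b)\ge G(\bar b,\tilde q)$ with $\tilde q_k=Q_k(\bar b_k/2)$. The main terms are then at least

$$\sum_k\alpha_kB_k(\tilde q_k)+\tfrac12J(v(\tilde q))\ge L_C(\alpha_1,\alpha_2).$$

Finally, average (18) over the endpoint in $(0,\delta)^2$. For the first family of paths, the map $r(\frac12)\mapsto r(t)$ is a translation. For the second, each $b_k(q(t,r))$ is nondecreasing in $r$, so by Liouville's formula this injective map has Jacobian at least one. In both cases $e$ contributes at most $\delta^{-2}\|e\|_{L^1(\Omega)}$, which vanishes by (17). Letting $\delta\to0$ completes the proof. □

## 6 Summary

We have found the best possible recall from one cue in a sparse, symmetric Hebbian network with noisy linear synapses, at every load and informative cue for which two scalar minimizations have unique solutions. The sigmoid of a Gaussian field, originally derived from an independence assumption, describes the exact posterior belief. What that assumption can get wrong is the gain. Below a critical load the other memories are partly decodable, and the effective noise falls from $\Delta+\alpha$ to $\Delta+\alpha(1-q_*^2)$. With unbiased memories this happens whenever the sigmoid network has an attractor. At low activity, under the conditions of Theorem 4(b), the sigmoid network has an attractor and no firing rule can do better, however long it runs.

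For discrete synapses our result is exact only when $q_*=0$. When $q_*>0$ we have proved the upper bound (8), but not the lower bound (9). We have also not shown that the gain $\gamma_*>\gamma_0$ can be realized by an efficient or biologically plausible mechanism.
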